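# The price of betting against monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The power-one monotonicity test of Wang and Ramdas multiplies one-observation e-values, and such products can be log-optimal when the alternative is known. We determine what they lose against composite alternatives, at constant error probabilities. Consider the families of distributions on $\{1,\dots,N\}$ that some test separates from the monotone class with $n$ i.i.d. observations. For the worst such family, the best test supermartingale in the data filtration needs
$$\min\{n\sqrt N,\ n^{6/5}(\log N)^{2/5},\ n^2\}$$
observations, up to powers of $\log n$. This includes $N=\infty$.

We then consider all distributions on $N$ points that are $\varepsilon$-far from monotone in total variation. For large $N$ and $\varepsilon\le c/(N\log^2N)$, we find both sample complexities up to constants. They are $N/(\varepsilon^2\log^3N)$ for general tests and $N/(\varepsilon^2\log N)$ for test supermartingales.

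## 1 Introduction

A sequential test can have power one and still be slow. Let $\mathcal M$ be the class of distributions on $\mathbb N=\{1,2,\dots\}$ with non-increasing mass function. Let $\mathbf M$ be its set of one-observation e-values, that is, the functions $E\ge0$ with $\mathbb E_PE\le1$ for all $P\in\mathcal M$. Wang and Ramdas (2026) characterize $\mathbf M$ and obtain a power-one test from a process of the form
$$M_t=\prod_{s\le t}E_s(X_s),\qquad E_s\in\mathbf M\text{ chosen using }X_1,\dots,X_{s-1}.\tag{1}$$
We call (1) a *test supermartingale*, and its use *betting*. Every nonnegative supermartingale for $\mathcal M$ in the data filtration that starts at 1 has this form. In particular, so does any mixture of such processes.

Wang and Ramdas also prove that, against a known alternative, a process of the form (1) is log-optimal among all e-processes. One might expect that improving their test is only a matter of choosing better bets. We measure how far better bets can go.

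For a family $\mathcal A$ of alternatives, let $\mathsf{test}(\mathcal A)$ be the least $n$ for which some $\phi:\mathbb N^n\to[0,1]$ satisfies
$$\mathbb E_{P^n}\phi\le\tfrac14\quad\forall P\in\mathcal M,\qquad \mathbb E_{Q^n}\phi\ge\tfrac34\quad\forall Q\in\mathcal A.\tag{2}$$
Let $\mathsf{bet}(\mathcal A)$ be the least $T$ for which some test supermartingale reaches 4 by time $T$ with probability at least $3/4$ under every $Q\in\mathcal A$. Both procedures may be tailored to $\mathcal A$. Ville's inequality gives $\mathsf{test}\le\mathsf{bet}$. For $2\le N\le\infty$, define
$$B(n,N)=\sup\{\mathsf{bet}(\mathcal A):\mathcal A\text{ is supported on }[N],\ \mathsf{test}(\mathcal A)\le n\},$$
$$\Psi(n,N)=\min\{n\sqrt N,\ n^{6/5}(\log N)^{2/5},\ n^2\}.$$
We prove two main results.

- **(Worst-case alternatives; Theorems 2.3 and 3.8.)** For all $n\ge n_0$ and $2\le N\le\infty$,
$$c\,\Psi(n,N)/\log^3n\ \le\ B(n,N)\ \le\ C\,\Psi(n,N)\log n.$$
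Thus $B(n,n)=n^{6/5+o(1)}$ and $B(n,\infty)=n^{2+o(1)}$.

- **(All far alternatives; Theorem 4.2.)** Let $\mathcal A_{N,\varepsilon}$ consist of the distributions on $[N]$ at total variation distance at least $\varepsilon$ from $\mathcal M$. For $N\ge N_0$ and $0<\varepsilon\le c/(N\log^2N)$,
$$\mathsf{test}(\mathcal A_{N,\varepsilon})\asymp\frac N{\varepsilon^2\log^3N},\qquad \mathsf{bet}(\mathcal A_{N,\varepsilon})\asymp\frac N{\varepsilon^2\log N}.$$

Several earlier works bear on the first result. Ramdas et al. (2022) show that supermartingales remain valid when the null distribution is switched adaptively, and deduce that they are powerless for testing exchangeability. Our betting lower bounds use their principle, but our null is convex and betting does have power one. Clerico (2024) shows that coin-betting does not dominate all e-processes for an i.i.d. mean. Brandão et al. (2020) show that adaptive switching does not change error exponents between two convex classes. Ram and Ramdas (2026) identify optimal asymptotic growth rates. The delay we study occurs before such asymptotics apply.

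Blanc and Valiant (2024) compare adaptive and oblivious *corruptions*, with an overhead polynomial in $n$ and $\log N$. Our upper bound shares with that line of work the "pinning" idea that conditioning on a few observations nearly decorrelates the rest (Montanari, 2008; Raghavendra and Tan, 2012). The usual entropy potential depends on the alphabet size. We replace it by the loss of a monotone projection, which gives the exponent $6/5$. We then localize the projection, which removes $N$ altogether.

For the second result, the closest upper bounds we know are $O(\sqrt N/\varepsilon^2+\log N/\varepsilon^4)$ (Acharya et al., 2015) and the learning bound $O(N/\varepsilon^2)$. Cheng et al. (2023) prove a lower bound of order $\varepsilon^{-2}\log^{-7}(1/\varepsilon)\min\{N,\varepsilon^{-1}\log^{-3}(1/\varepsilon)\}$ when $N\gtrsim\log(1/\varepsilon)$. Theorem 4.2 closes this gap in its range of $\varepsilon$. Blanchard et al. (2018) obtain a lower bound with the same three logarithms for the Gaussian orthant, without a matching test. We use their priors.

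**Notations.** We write $[N]=\{1,\dots,N\}$ and $[\infty]=\mathbb N$, and identify distributions with mass functions. The uniform law on $[m]$ is $U_m$. Every $P\in\mathcal M$ is a mixture $\sum_mp_mU_m$, with $p_m=m(P(m)-P(m+1))$. The Hellinger distance is defined by $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, so that $h^2\le\mathrm{TV}\le\sqrt2\,h$. All constants are absolute, and unnumbered ones may change between lines. We often use
$$(1+y)^{-1}\le1-y+2y^2\qquad(|y|\le1/2).\tag{3}$$

Let $\mathcal C_T$ be the set of laws on $\mathbb N^T$ under which each observation has a monotone conditional law given the past. This set is convex. The process (1) is a supermartingale under each of its members.

**Paper organization.** Section 2 constructs hard alternatives, and Section 3 converts arbitrary tests into bets. Section 4 treats $\mathcal A_{N,\varepsilon}$. Section 5 discusses other nulls. Three technical proofs are in Appendix A.

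## 2 Alternatives that are hard to bet on

### 2.1 Construction and a fast test

Fix $K\ge5$ and $0<\gamma\le1/10$. Cut an initial segment of $\mathbb N$ into consecutive intervals $H_1,\dots,H_{2K}$, where $H_i$ has $2\lceil e^{7\gamma i}\rceil$ points. Let $g_i$ equal $-1$ on the left half of $H_i$, $+1$ on its right half, and 0 elsewhere. Every monotone law gives $g_i$ a nonpositive mean.

For $\omega\in[-1,1]^K$, put
$$a_{2k-1}=\gamma(2\omega_k-1),\qquad a_{2k}=\gamma(-2\omega_k-1),$$
$$Q_\omega(x)\propto e^{-7\gamma i}\,(1+a_ig_i(x))\quad(x\in H_i).$$
These laws have three properties.

1. The masses $Q_\omega(H_i)\in[1/(4K),1/K]$ do not depend on $\omega$. The support has at most $8Ke^{14\gamma K}$ points.
2. The map $\omega\mapsto Q_\omega$ is affine. If $\max_k|\omega_k|\le1/2$, then $Q_\omega\in\mathcal M$. Indeed, all $a_i\le0$, and the inequality $(1+3\gamma)/(1-3\gamma)\le e^{7\gamma}$ handles the boundaries between intervals.
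3. If $\omega\in\{\pm1\}^K$, then $\{a_{2k-1},a_{2k}\}=\{\gamma,-3\gamma\}$. Summing over the $K$ violated constraints gives $\mathrm{TV}(Q_\omega,\mathcal M)\ge\gamma/8$.

Let $\mathcal H_{K,\gamma}=\{Q_\omega:\omega\in\{\pm1\}^K\}$. A general test can use the fact that two nonpositive numbers have a nonnegative product. It can detect $a_{2k-1}a_{2k}<0$ on average over $k$ without learning which factor is positive.

**Lemma 2.1.** *There are constants $C_1,K_0$ such that $\mathsf{test}(\mathcal H_{K,\gamma})\le\lceil C_1\sqrt K/\gamma^2\rceil$ for $K\ge K_0$. The test can be taken to have level $1/8$.*

The proof is in Appendix A.1. Running this test alongside the test of Wang and Ramdas at level $1/8$ gives a power-one sequential test of level $1/4$ with the same speed on $\mathcal H_{K,\gamma}$.

### 2.2 Every test supermartingale is slow

A bettor must decide which of the two constraints to bet against. Until that is learned for some $k$, the predictive law of the next observation is monotone.

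**Lemma 2.2.** *Let $c_0=1/2000$. Suppose $\gamma\le c_0/\log K$ and $T\le c_0K/(\gamma^2\log K)$. For every test supermartingale and every $\alpha\in(0,1)$, some $Q\in\mathcal H_{K,\gamma}$ satisfies*
$$Q^T\Big(\max_{t\le T}M_t\ge1/\alpha\Big)\le\alpha+2/K.$$

*Proof.* Draw $\omega$ uniformly from $\{\pm1\}^K$, and let $\mathbb Q$ be the resulting law of the data. Let $\Lambda_{k,t}$ be the log-likelihood ratio of $\omega_k=1$ against $\omega_k=-1$ after $t$ observations. The likelihood factorizes over $k$. The predictive law is therefore $Q_{\bar\omega_t}$, where $\bar\omega_{k,t}=\tanh(\Lambda_{k,t}/2)$. It is monotone whenever all $|\Lambda_{k,t}|\le1$.

Given $\omega$, the increments of $\Lambda_{k,t}$ are i.i.d. and bounded in absolute value by $7\gamma$. They are nonzero with probability at most $2/K$, so their variance is at most $98\gamma^2/K$. Their mean is bounded in absolute value by the symmetrized Kullback–Leibler divergence, which is at most $(8\gamma/K)(7\gamma)$. The total drift is thus at most $1/2$. The maximal form of Bernstein's inequality gives
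$$\mathbb Q\Big(\max_{t\le T}|\Lambda_{k,t}|>1\Big)\le2\exp\Big(-\frac{1/8}{98T\gamma^2/K+7\gamma/3}\Big)\le2K^{-2}.$$

Define $\mathbb P\in\mathcal C_T$ by using $Q_{\bar\omega_t}$ when it is monotone and $Q_0$ otherwise. A union bound gives $\mathrm{TV}(\mathbb Q,\mathbb P)\le2/K$. Ville's inequality under $\mathbb P$ then bounds the power, averaged over $\omega$, by $\alpha+2/K$. ∎

**Theorem 2.3 (Lower bound for betting).** *For $n\ge n_0$ and $2\le N\le\infty$, we have $B(n,N)\ge c\,\Psi(n,N)/\log^3n$.*

*Proof.* For a small constant $c_1$, set
$$K=\Big\lfloor\frac{c_1\min\{N,\ n^{2/5}(\log N)^{4/5},\ n^2\}}{\log^4n}\Big\rfloor,\qquad\gamma^2=\frac{C_1\sqrt K}n.$$
Suppose first that $K\ge K_0$. If $c_1$ is small enough, then $\gamma\le c_0/\log K$ and $14\gamma K\le\log N/(2\log^5n)$.

The support fits in $[N]$. If $\log N\le\log^5n$, its size is at most $8K\sqrt e\le N$. Otherwise $8K\le n^2\le\sqrt N$ and $e^{14\gamma K}\le\sqrt N$. The two lemmas give $\mathsf{test}(\mathcal H_{K,\gamma})\le n$ and
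$$\mathsf{bet}(\mathcal H_{K,\gamma})\ge\frac{c_0n\sqrt K}{C_1\log K}\ge\frac{c\,\Psi}{\log^3n}.$$

If $K<K_0$, then $\Psi\le Cn\log^2n$, and it suffices to show $B(n,N)\ge n/32$. Take the single alternative $(\frac{1-a}2,\frac{1+a}2)$ with $a=4/\sqrt n$. By Chebyshev's inequality, thresholding the difference of the two frequencies at $a/2$ satisfies (2). By Pinsker's inequality, any test satisfying (2) needs at least $1/(2a^2)$ observations to separate this alternative from $U_2$. ∎

## 3 Converting any test into a test supermartingale

Throughout this section, $\phi$ satisfies (2) for $\mathcal A$, and $\delta=10^{-4}$. A *mixture* $\mathbb Q$ is obtained by drawing $Q$ from a finitely supported prior on $\mathcal A$ and then sampling i.i.d. from $Q$. We write $R_s$ for its predictive law given $X_1,\dots,X_s$. We write $X'$ for an additional draw from $Q$.

### 3.1 Duality

Call a horizon $T$ *separating* if $\mathrm{TV}(\mathbb Q,\mathbb P)\ge\delta$ on $\mathbb N^T$ for every mixture $\mathbb Q$ and every $\mathbb P\in\mathcal C_T$.

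**Lemma 3.1.** *If $T$ is separating, some test supermartingale satisfies $\mathbb E_Q[1/M_{kT}]\le e^{-k\delta^2/8}$ for all $Q\in\mathcal A$ and $k\ge1$.*

*Proof.* The differences $\mathbb Q-\mathbb P$ form a convex subset of $\ell^1(\mathbb N^T)$. The functions $\psi:\mathbb N^T\to[0,1]$ form a weak-\* compact convex set. Sion's minimax theorem gives one such $\psi$ with
$$\mathbb E_{Q^T}\psi\ge\sup_{\mathbb P\in\mathcal C_T}\mathbb E_{\mathbb P}\psi+\delta\qquad\forall Q\in\mathcal A.$$
Put $\psi_T=\psi$ and, recursively,
$$\psi_s(x_1,\dots,x_s)=\sup_{P\in\mathcal M}\sum_xP(x)\psi_{s+1}(x_1,\dots,x_s,x).$$
Choosing a near-maximizer at each history shows that $\psi_0=\sup_{\mathbb P}\mathbb E_{\mathbb P}\psi$. Hence $M_s=1+\frac\delta4(\psi_s-\psi_0)$ is a test supermartingale, and (3) gives $\mathbb E_Q[1/M_T]\le1-\delta^2/8$. Multiply copies of it over consecutive blocks of length $T$. ∎

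To prove that a horizon is separating, we suppose that $\mathbb Q$ is close to $\mathcal C_T$. We then find $n$ consecutive observations whose law is close to a mixture of *i.i.d.* monotone laws. This contradicts (2).

### 3.2 Two Hellinger inequalities

The first inequality is a form of the Hellinger-process bounds of Kabanov et al. (1986). We prove it in Appendix A.2.

**Lemma 3.2.** *Let $\mathbb Q,\mathbb P$ be any laws on $\mathbb N^T$, with successive conditional laws $R_s,P_s$. Put $W=1\wedge\sum_{s<T}h^2(R_s,P_s)$. Then*
$$\tfrac14\,\mathbb E_{\mathbb Q}W\le\mathrm{TV}(\mathbb Q,\mathbb P)\le3(\mathbb E_{\mathbb Q}W)^{1/3}.$$

For a distribution $R$ on $\mathbb N$, take the least concave majorant of its distribution function on $\{0,1,\dots\}$. Let $\tilde R\in\mathcal M$ be the sequence of its increments. The majorant touches the distribution function at each kink. Therefore $R$ and $\tilde R$ give equal mass to each level set of $\tilde R$, and $\sum_{x\le m}R(x)/\tilde R(x)\le m$ for every $m$, with $0/0=0$.

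It follows that $R/\tilde R\in\mathbf M$. This is the numeraire e-value of Larsson et al. (2025), as identified for $\mathcal M$ by Wang and Ramdas (2026, Section 3.7). Define
$$\Delta_R(P)=\mathbb E_R\log(\tilde R/P).$$

**Lemma 3.3.** *For all $P,P'\in\mathcal M$, we have $\Delta_R(P)\ge0$ and*
$$h^2(R,P)\le\Delta_R(P)+4h^2(R,P').$$

*Proof.* On the support of $R$, put $u=\sqrt{P/\tilde R}$ and $v=\sqrt{\tilde R/R}$. Both have second moment at most 1 under $R$. Let $a=1-\mathbb E_Ru$ and $b=1-\mathbb E_Rv=h^2(R,\tilde R)$. Since $-\log u\ge1-u$, we have $\Delta_R(P)\ge2a\ge0$. Also $\mathbb E_R(1-u)^2\le2a$ and $\mathbb E_R(1-v)^2\le2b$. Hence
$$h^2(R,P)=a+b-\mathbb E_R(1-u)(1-v)\le2a+2b.$$
Now apply Cauchy–Schwarz with the e-value $E=(1+R/\tilde R)/2$:
$$(1-h^2(R,P'))^2\le\Big(\sum P'E\Big)\Big(\sum\frac RE\Big)\le\sum\frac{2R\tilde R}{R+\tilde R}\le\sum\sqrt{R\tilde R}=1-b.$$
Thus $b\le2h^2(R,P')$. ∎

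### 3.3 Finite support

The relevant quantity is the rate at which the monotone projection of an arbitrary distribution can be learned:
$$r(T,N)=\inf_{\hat P}\ \sup_{Q\text{ on }[N]}\ \mathbb E_{Q^T}\Delta_Q(\hat P).$$
The infimum is over $\mathcal M$-valued estimators based on $T$ observations.

**Proposition 3.4.** *Let $\mathcal A$ be supported on $[N]$, with $N<\infty$. If $T$ is a multiple of $n$ and $n^2r(T,N)\le\delta T$, then $2T$ is separating.*

*Proof.* Suppose $\mathrm{TV}(\mathbb Q,\mathbb P)<\delta$ for some $\mathbb P\in\mathcal C_{2T}$ with conditional laws $P_s$. Then $\mathbb EW\le4\delta$ by Lemma 3.2.

Put $\ell_s=\mathbb E[-\log\tilde R_s(X')]\in[0,\log N]$. For any $P\in\mathcal M$ determined by the first $s$ observations,
$$\mathbb E[-\log P(X')]-\ell_s=\mathbb E\Delta_{R_s}(P)\ge0.\tag{4}$$
So $\ell_s$ is non-increasing. Let $\ell_*=\mathbb E[-\log\tilde Q(X')]$. Equation (4) gives $\ell_T\le\ell_*+r(T,N)$, while $\Delta_Q\ge0$ gives $\ell_{2T}\ge\ell_*$. Hence some $t\in\{T,T+n,\dots,2T-n\}$ satisfies
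$$\ell_t-\ell_{t+n}\le n\,r(T,N)/T\le\delta/n.$$
By (4) again, $\sum_{s=t}^{t+n-1}\mathbb E\Delta_{R_s}(\tilde R_t)\le\delta$. Lemma 3.3 with $P'=P_s$ now yields
$$\mathbb E\Big[1\wedge\sum_{s=t}^{t+n-1}h^2(R_s,\tilde R_t)\Big]\le\delta+4\,\mathbb EW\le17\delta.$$

Consider the law that follows $\mathbb Q$ for $t$ steps and then draws $n$ observations i.i.d. from $\tilde R_t$. By Lemma 3.2, its distance from $\mathbb Q$ is at most $3(17\delta)^{1/3}<1/2$. But $\phi$, applied to the last $n$ observations, has mean at most $1/4$ under this law and at least $3/4$ under $\mathbb Q$. This is a contradiction. ∎

Appendix A.3 proves the following learning bounds.

**Lemma 3.5.** *For $2\le N<\infty$, we have $r(T,N)\le N/T$. For every $\eta\in(0,1]$, we also have*
$$r(T,N)\le4\eta^2+\frac{C\log(N/\eta^2)\,\log(T\log N+2)}{\eta T}.$$

### 3.4 Unbounded support

On $\mathbb N$, we cannot afford to learn the order of magnitude of an observation. We instead keep that order of magnitude and resample the observation within it.

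Fix a width $w>0$ and a shift $u\in[0,1)$. Put $J(x)=\lfloor u+(\log x)/w\rfloor$ and $I_j=\{x:J(x)=j\}$, and write $R^j=R(\cdot\mid I_j)$. Conditional laws on null events may be chosen arbitrarily.

For $P=\sum p_mU_m\in\mathcal M$, draw $Z\sim p$ and then $Y\sim U_Z$. Define $\operatorname{leak}_u(P)=\Pr(J(Y)\ne J(Z))$. Since $m^m/m!\le e^m$,
$$\int_0^1\operatorname{leak}_u(P)\,du\le\frac{\mathbb E\log(Z/Y)}w\le\frac1w.\tag{5}$$

**Lemma 3.6.** *For every distribution $R$ and every $P\in\mathcal M$, there are $P^{[j]}\in\mathcal M$ with*
$$\sum_jR(I_j)\,h^2(R^j,P^{[j]})\le4h^2(R,P)+4\operatorname{leak}_u(P).$$

*Proof.* Let $P^{[j]}$ be the law of $Y$ given $J(Z)=j$. It is a mixture of uniform laws $U_m$, so it is monotone.

Let $X\sim R$, and let $H$ be the Hellinger distance between the laws of $(J(X),X)$ and $(J(Z),Y)$. The triangle inequality through $(J(Y),Y)$ gives $H^2\le2h^2(R,P)+2\operatorname{leak}_u(P)$. Put $\rho_j=1-h^2(R^j,P^{[j]})\in[0,1]$. By Cauchy–Schwarz,
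$$1-2H^2\le(1-H^2)^2=\Big(\sum_j\sqrt{R(I_j)p(I_j)}\,\rho_j\Big)^2\le\sum_jR(I_j)\rho_j.$$
Combining the two inequalities proves the claim. ∎

**Proposition 3.7.** *Let $n\ge3$. With no restriction on the support of $\mathcal A$, some $T\le Cn^2\log n$ is separating.*

*Proof.* Set $w=n/\delta$, $k=\lceil n(1+\log(1+w))/\delta\rceil$ and $T=kn$. Suppose $\mathrm{TV}(\mathbb Q,\mathbb P)<\delta$ for some $\mathbb P\in\mathcal C_T$. Put $d_s=h(R_s,P_s)$. Again $\mathbb EW\le4\delta$.

*Step 1: a bounded potential.* Let $G_s^j=\widetilde{R_s^j}\in\mathcal M$, and put
$$\ell_s=\mathbb E\big[-\log\big(X'\,G_s^{J(X')}(X')\big)\big].$$
Every monotone $P$ satisfies $xP(x)\le1$, so $\ell_s\ge0$.

If $I_j=\{a,\dots,b\}$, consider the monotone law $P(x)\propto1/\max(x,a)$ on $[b]$. Its normalizing constant is at most $1+\log(b/a)\le1+w$. Since $\Delta_{R^j_s}(P)\ge0$, we obtain $\ell_s\le\log(1+w)$. Finally, for $t\le s$,
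$$\ell_t-\ell_s=\mathbb E\sum_jR_s(I_j)\,\Delta_{R_s^j}(G_t^j)\ge0.\tag{6}$$

*Step 2: choosing a block and a shift.* For $0\le i<k$, let $t_i=in$ and $s_i=t_i+n-1$. Let $A_i$ be the event $\sum_{s\le t_i}d_s^2\le1$. It is determined by the first $t_i$ observations.

On every path, $\sum_i\mathbf 1_{A_i}d_{s_i}^2\le2W$. Indeed, blocks completed before the running sum exceeds 1 contribute at most $W$. At most one further block contributes. It contributes at most 1, and in that case $W=1$.

Put $D_i=\sum_jR_{s_i}(I_j)\,h^2(R_{s_i}^j,G_{t_i}^j)$. Lemmas 3.3 and 3.6, together with (6), give
$$\mathbb E[\mathbf 1_{A_i}D_i]\le\ell_{t_i}-\ell_{s_i}+16\,\mathbb E[\mathbf 1_{A_i}d_{s_i}^2]+16\,\mathbb E\operatorname{leak}_u(P_{s_i}).$$
Average over $i$ and $u$, and use (5). For some fixed $i$ and $u$,
$$\mathbb E[\mathbf 1_{A_i}D_i]\le\frac{\log(1+w)+128\delta}k+\frac{16}w\le\frac{17\delta}n.\tag{7}$$
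Write $t=t_i$ and $A=A_i$. Note that $\mathbb Q(A^c)\le\mathbb EW\le4\delta$.

*Step 3: resampling.* For $1\le a\le n$, let $J_a=J(X_{t+a})$, and independently draw $Y_a\sim G_t^{J_a}$. Given $Q$ and $X_1,\dots,X_t$, the $Y_a$ are i.i.d. with the monotone law $\sum_jQ(I_j)G_t^j$. Therefore $\mathbb E\phi(Y_1,\dots,Y_n)\le1/4$.

Let $\mathcal G=\sigma(X_1,\dots,X_t,J_1,\dots,J_n)$. We use two conditional laws of $X_{t+a}$:

- $S_a$, given $\mathcal G$ and $X_{t+1},\dots,X_{t+a-1}$;
- $S'_a$, given $J_a$ and all the other observations up to time $t+n$.

The law $S_a$ is a conditional average of $S'_a$. Both $A$ and $G_t^{J_a}$ are $\mathcal G$-measurable, and $S'_n=R_{s_i}^{J_n}$. Convexity of $h^2$ and exchangeability give
$$\mathbb E[\mathbf 1_Ah^2(S_a,G_t^{J_a})]\le\mathbb E[\mathbf 1_Ah^2(S'_a,G_t^{J_a})]=\mathbb E[\mathbf 1_AD_i].$$
By (7), it follows that $\mathbb E[1\wedge\sum_ah^2(S_a,G_t^{J_a})]\le21\delta$. Apply Lemma 3.2 conditionally on $\mathcal G$, and then Jensen's inequality:
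$$\tfrac12\le\mathbb E\phi(X_{t+1},\dots,X_{t+n})-\mathbb E\phi(Y_1,\dots,Y_n)\le3(21\delta)^{1/3}<\tfrac12.$$
This is a contradiction. ∎

### 3.5 The upper bound and sequential tests

**Theorem 3.8 (Upper bound for betting).** *Let $n\ge3$ and $2\le N\le\infty$. Suppose $\mathcal A$ is supported on $[N]$ and $\mathsf{test}(\mathcal A)\le n$. Then there are $T\le C\,\Psi(n,N)\log n$ and a test supermartingale such that*
$$\mathbb E_Q[1/M_{kT}]\le2^{-k}\qquad\forall Q\in\mathcal A,\ k\ge1.$$
*Consequently, $B(n,N)\le C\,\Psi(n,N)\log n$.*

*Proof.* By Lemma 3.1, it suffices to find a separating horizon of order $\Psi\log n$. Proposition 3.7 gives one of order $n^2\log n$. For finite $N$, Proposition 3.4 with $r\le N/T$ gives one of order $n\sqrt N$. These settle the cases $\log N\ge n^2$ and $N\le n^{2/5}$.

In the remaining case, let $\Phi=n^{6/5}(\log N)^{2/5}$ and $\eta=n^{-2/5}(\log N)^{1/5}\le1$. Then $\log(N/\eta^2)\le C\log N$, and Lemma 3.5 gives
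$$\frac{n^2r(T,N)}T\le\frac{4\Phi}T+\frac{C\Phi^2\log(Tn^2+2)}{T^2}.$$
This is at most $\delta$ for a multiple $T$ of $n$ of order $\Phi\log n$. Proposition 3.4 applies again, and we take the smaller horizon.

The last assertion follows from Markov's inequality with $k=4$. ∎

One supermartingale can also compete with a given sequential test at every alternative at once.

**Corollary 3.9.** *Let $\tau$ be the rejection time of a sequential test of $\mathcal M$ with level at most $1/4$. There is a test supermartingale whose first passage time $\sigma_\alpha$ to $[1/\alpha,\infty)$ satisfies*
$$\mathbb E_Q\sigma_\alpha\le Cn_Q^2\,\log n_Q\,\log\frac{\log n_Q}\alpha,\qquad n_Q=3\vee\mathbb E_Q\tau,$$
*for all $\alpha\le1/4$ and all $Q$ on $\mathbb N$ with $\mathbb E_Q\tau<\infty$.*

*Proof.* For each $j\ge2$, apply Theorem 3.8 to the family of $Q$ under which $\tau\le2^j$ with probability at least $3/4$. Call the resulting horizon $T_j$. Mix the supermartingales with weights $1/(j(j-1))$.

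By Markov's inequality, $Q$ belongs to the family with $j=\lceil\log_2(4n_Q)\rceil$. For this $j$, we have $\Pr_Q(\sigma_\alpha>kT_j)\le1\wedge(j^22^{-k}/\alpha)$. Sum over $k$. ∎

## 4 All alternatives far from monotonicity

The family $\mathcal H_{K,\gamma}$ was designed to defeat betting. We now show that a gap persists for the standard family $\mathcal A_{N,\varepsilon}$.

### 4.1 Multiscale witnesses

For $j\ge0$ and $i\ge1$, let $I_{j,i}=((i-1)2^j,i2^j]\cap\mathbb N$. For $e=(j,i)$, put $g_e=\mathbf 1_{I_{j,i+1}}-\mathbf 1_{I_{j,i}}$, and let $\mu_e$ be the mean of $g_e$ under the data law. Let $\mathcal E=\{(j,i):i2^j<N\}$.

**Lemma 4.1.** *If $Q$ is supported on $[N]$, then $\mathrm{TV}(Q,\mathcal M)\le2\sum_{e\in\mathcal E}\mu_e^+$.*

*Proof.* Let $\Gamma_j$ be the supremum of $\sum_i\psi_i\mu_{j,i}$ over nonnegative 1-Lipschitz sequences with $\psi_0=0$.

By the minimax theorem, some $f:[N]\to[0,1]$ satisfies $\mathbb E_Qf-v\ge\mathrm{TV}(Q,\mathcal M)$, where $v=\max_{m\le N}\mathbb E_{U_m}f$. Summation by parts with $\psi_i=\sum_{x\le i\wedge N}(v-f(x))$ gives $\mathrm{TV}(Q,\mathcal M)\le\Gamma_0$.

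If $\psi$ is admissible, so is $\psi'_i=(\psi_{2i}-1)^+/2$. Since $\mu_{j+1,i}=\mu_{j,2i-1}+2\mu_{j,2i}+\mu_{j,2i+1}$, we have
$$\sum_i\psi'_i\mu_{j+1,i}=\sum_i\chi_i\mu_{j,i},\qquad\chi_{2i}=2\psi_i',\quad\chi_{2i+1}=\psi'_i+\psi'_{i+1}.$$
The Lipschitz property gives $0\le\psi-\chi\le2$. Therefore $\Gamma_j\le\Gamma_{j+1}+2\sum_i\mu_{j,i}^+$. Finally, $\Gamma_j=0$ when $2^j\ge N$, and $\mu_e\le0$ outside $\mathcal E$. ∎

### 4.2 Exact sample complexities

Both of our procedures learn stakes $\xi_e$ and evaluate $\sum_e\xi_eg_e$ on fresh data. The bettor uses nonnegative stakes. The general test uses stakes that are nonnegative only *in expectation*, and this saves two further logarithms. The Bessel function below plays the role that Chebyshev polynomials play in Wu and Yang (2019).

**Theorem 4.2 (Minimax sample complexities).** *For $N\ge N_0$ and $0<\varepsilon\le c/(N\log^2N)$,*
$$\mathsf{test}(\mathcal A_{N,\varepsilon})\asymp\frac N{\varepsilon^2\log^3N},\qquad\mathsf{bet}(\mathcal A_{N,\varepsilon})\asymp\frac N{\varepsilon^2\log N}.$$

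In the proof, $L=\log N$. All $o(1)$ terms are as $N\to\infty$, uniformly in $\varepsilon$ and the data law.

*Proof of the upper bounds.* Put $\kappa=1$ for betting and $\kappa=L/20$ for testing. Let
$$m=\lceil4000^2N/(\varepsilon^2\kappa^2L)\rceil\ge N^2.$$
Each procedure uses at most $6m$ observations. Let $D$ be the data law, null or alternative.

*Step 1: a pilot sample.* From $m$ observations, let $\hat D(x)$ be twice the empirical frequency of $x$ plus $1/N$, for $x\le2N$. Then $\sum_x\hat D(x)\le4$. A Chernoff bound gives $D\le\hat D$ on $[2N]$ with probability at least $1-2Ne^{-m/(8N)}$. Condition on a pilot sample with this property, and put
$$q_e=\sum_x\hat D(x)|g_e(x)|\ge\max\{\mathbb E_Dg_e^2,\ 1/N\}.$$
Split $\mathcal E$ by the level $j$ and the parity of $i$. This gives at most $4L$ classes. Within a class, the $g_e$ have disjoint supports and $\sum q_e\le4$. Level $j$ has at most $N2^{-j}$ members, so
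$$|\mathcal E|\le2N,\qquad\sum_e\sqrt{q_e}\le\sum_j\sqrt{8N2^{-j}}\le10\sqrt N.$$

*Step 2: large violations.* Let $\lambda_e=\sqrt{L/(mq_e)}\le1/2$. On $m$ fresh observations, let $M^{(1)}$ be the average over $e$ of the test supermartingales $\prod_t(1+\lambda_eg_e(X_t))$.

Suppose some $\mu_e\ge4\sqrt{q_eL/m}$. By (3), the reciprocal of the corresponding product has mean at most $N^{-2}$. So $M^{(1)}$ ends above 100 with probability $1-o(1)$.

From now on, assume $\mu_e\le4\sqrt{q_eL/m}$ for all $e$. This holds under every null.

*Step 3: stakes.* Put $\theta_e=\lambda_e/100$ and $z_e=m\theta_e\mu_e\le L/25$. On a training sample of $\mathrm{Poisson}(m)$ size, define
$$Z_e(\zeta)=\prod_X(1+\zeta\theta_eg_e(X)),\qquad\zeta\in\mathbb C.$$
For $|\zeta|\le1$ and $\operatorname{Re}\zeta\ge0$, the Poisson generating function gives $\mathbb EZ_e(\zeta)=e^{\zeta z_e}$ and
$$\|Z_e(\zeta)\|_2\le\exp\big(z_e\operatorname{Re}\zeta+\tfrac12m\theta_e^2q_e\big)\le\frac{N^{1/20}}{1+z_e^-\operatorname{Re}\zeta}.\tag{8}$$

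For betting, take $\xi_e=Z_e(1)\ge0$, which has mean $e^{z_e}$.

For testing, define the real random variable
$$\beta_e=\frac1{2\pi\kappa}\int_{\mathbb R}\frac{e^{\kappa(1+\mathrm it)}}{(1+\mathrm it)^2}\,Z_e\Big(\frac1{1+\mathrm it}\Big)\,dt.$$
Take $\xi_e=\beta_e\beta'_e$, where $\beta'_e$ is computed from a second, independent training sample. Laplace inversion gives $\frac1{2\pi}\int e^{\kappa(1+\mathrm it)}(1+\mathrm it)^{-r-2}dt=\kappa^{r+1}/(r+1)!$. Hence
$$\mathbb E\xi_e=F(\kappa z_e)^2,\qquad F(y)=\sum_{r\ge0}\frac{y^r}{r!\,(r+1)!}.$$
For $y\ge0$, we have $F(y)\ge1$. For $y<0$, we have $|y|F(y)^2=\mathrm J_1(2\sqrt{|y|})^2\le1$, where $\mathrm J_1$ is the Bessel function. Minkowski's inequality and (8) give
$$\|\beta_e\|_2\le\frac{N^{1/10}}{2\pi\kappa}\int_{\mathbb R}\frac{dt}{1+t^2+z_e^-}\le\frac{N^{1/10}}{\sqrt{1+z_e^-}}.$$

Thus both choices of stakes satisfy
$$\mathbb E\xi_e\ge0,\qquad\mu_e\,\mathbb E\xi_e\ge\mu_e^+-\frac1{\kappa m\theta_e},\qquad\|\xi_e\|_2\le\frac{N^{1/5}}{1+z_e^-}.\tag{9}$$

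*Step 4: mean and variance.* Let $f=\sum_e\xi_eg_e$ and $V=\mathbb E_Df=\sum_e\xi_e\mu_e$. Under the null, $\mathbb EV\le0$. Under an alternative, Lemma 4.1 and (9) give
$$\mathbb EV\ge\frac\varepsilon2-\frac{1000}\kappa\sqrt{\frac N{mL}}\ge\frac\varepsilon4.$$
Since $|z_e|/(1+z_e^-)\le L$, (9) also gives $|\mu_e|\,\|\xi_e\|_2\le100N^{1/5}\sqrt{Lq_e/m}$. Stakes within a class are independent, by Poisson sampling. Apply the triangle inequality over the classes. For large $N$, this gives
$$\operatorname{Var}V\le\sqrt N/m=o(\varepsilon^2),\qquad\mathbb E\,\mathbb E_Df^2\le\sqrt N.\tag{10}$$

*Step 5: the two procedures.* The test rejects if $M^{(1)}$ ends above 100, or if the mean of $f$ on the $m$ fresh observations exceeds $\varepsilon/8$. By (10), that mean has variance $o(\varepsilon^2)$. The level is at most $1/100+o(1)$ and the power is $1-o(1)$.

For betting, let $\lambda=N^{-1/3}m^{-1/2}$. If $\lambda\sup|f|\le1/2$, then $1+\lambda f\in\mathbf M$, because the stakes are nonnegative. In that case let $M^{(2)}$ be its product over the fresh observations. Otherwise let $M^{(2)}=1$.

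Under an alternative, (9) and (10) show that, with probability $1-o(1)$,
$$\lambda\sum_e\xi_e\le\tfrac12,\qquad V\ge\varepsilon/8,\qquad\mathbb E_Df^2\le N^{2/3}.$$
On this event, (3) bounds the conditional mean of the final value of $1/M^{(2)}$ by $\exp(2-m\lambda\varepsilon/8)=o(1)$. Together with Step 2, this shows that $(M^{(1)}+M^{(2)})/2$ ends above 50 with probability $1-o(1)$.

Truncating the Poisson sizes at $2m$ changes all probabilities by $o(1)$. Averaging the wealth over the Poisson size then gives a nonrandomized test supermartingale. By Markov's inequality, it ends above 25 with probability $1-o(1)$. ∎

*Proof of the lower bounds.* For betting, take $K=\lfloor N/24\rfloor$ and $\gamma=8\varepsilon$. Then $\mathcal H_{K,\gamma}\subseteq\mathcal A_{N,\varepsilon}$, and Lemma 2.2 applies.

For testing, we perturb pairs of points as in Cheng et al. (2023). We use the following lemma of Juditsky and Nemirovski (2002), in the form stated by Blanchard et al. (2018, display (6.5)).

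> For every integer $d\ge1$ and every $b>0$, there are laws $\nu_0$ on $[-b,0]$ and $\nu_1$ on $[-b,0]\cup\{b/(4d^2)\}$ with the same first $d$ moments, such that $\nu_1(\{b/(4d^2)\})\ge1/2$.

Take $K=\lfloor N/2\rfloor$, $d=\lceil2\log_2N\rceil$ and $b=120\varepsilon d^2\le1/N$. Give the points $2i-1$ and $2i$ the masses $q_i(1-a_i)/2$ and $q_i(1+a_i)/2$, where $q_i\propto e^{-3bi}$ for $i\le K$. Then $q_i\in[1/(5K),5/K]$.

If the $a_i$ are i.i.d. from $\nu_0$, the distribution is monotone. If they are i.i.d. from $\nu_1$, then with probability $1-o(1)$ at least $K/3$ of them are positive. The distance from $\mathcal M$ is then at least $b/(120d^2)=\varepsilon$.

The pair labels of the observations have the same law under both priors. Condition on them. Suppose a pair receives $m\le m_0:=d/(4eb^2)$ observations. Their left/right signs $s_t$ have density $\int\prod_t(1+as_t)\,\nu(da)$ relative to the uniform law on $\{\pm1\}^m$. By Parseval's identity, the squared total variation distance between the two sign laws is at most
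$$\sum_{r>d}\binom mrb^{2r}\le\sum_{r>d}(emb^2/d)^r\le4^{-d}.$$

With at most $Km_0/10$ observations, every pair receives at most $m_0$ of them with probability at least $1-Ke^{-m_0/6}$. The two mixtures are then at distance at most $K2^{-d}+o(1)=o(1)$, so (2) fails. Finally, $Km_0\asymp N/(\varepsilon^2L^3)$. ∎

## 5 Some extensions to other nulls

### 5.1 Unimodal and continuous distributions

The separation in Section 2 also holds for two other nulls of Wang and Ramdas.

For unimodality on $\mathbb Z$ with a given mode, translate the mode to 1. This null contains $\mathcal M$, so Lemma 2.2 still applies. The test of Lemma 2.1 uses only $\mathbb Eg_i\le0$, so it remains valid.

For monotone distributions on $[0,\infty)$, spread each atom $x$ uniformly over $(x-1,x]$, and apply the test to $\lceil X\rceil$. The monotone predictive laws in Lemma 2.2 become monotone densities, and its proof is unchanged.

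We do not claim matching upper bounds for these two nulls.

### 5.2 Convexity alone gives no support-free bound

Proposition 3.7 depends on the structure of $\mathcal M$. For comparison, let the null consist of all location mixtures of $\mathcal N(0,(1+1/T)I_d)$. Let the alternatives be $\mathcal N(z,I_d)$ for $z\in\mathbb R^d$.

For large $d$, the statistic $\|X_1-X_2\|^2$ separates these classes with two observations. Under the prior $z\sim\mathcal N(0,I_d)$, however, the predictive law after $t$ observations is Gaussian with covariance $(1+\frac1{t+1})I_d$. It belongs to the null for all $t<T$. Betting therefore needs more than $T$ observations, and $T$ is arbitrary.

## 6 Summary

One-observation e-values suffice for optimal growth against a known non-monotone law, but they can be polynomially slow against a composite alternative. Up to powers of $\log n$, the worst case is $\Psi(n,N)$, which is quadratic on unbounded support. For all $\varepsilon$-far alternatives, with $N$ large and $\varepsilon\le c/(N\log^2N)$, the loss is of order exactly $\log^2N$.

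The logarithmic gap in $B(n,N)$ remains open. The conversion in Section 3 also relies on a minimax argument and gives no efficient algorithm.

## A Omitted proofs

### A.1 Proof of Lemma 2.1

Let $n=\lceil C_1\sqrt K/\gamma^2\rceil$ and $\nu=n/K$. Choose $K_0$ after $C_1$, so that $\gamma^2(1\vee\nu)\le1$.

Draw a sample of $\mathrm{Poisson}(n/8)$ size, and put
$$S_i=\sum_Xg_i(X),\qquad Y_k=-\operatorname{sign}(S_{2k-1})\operatorname{sign}(S_{2k}),$$
with $\operatorname{sign}(0)=0$. Under any data law, the $S_i$ are independent, and each is a difference of two independent Poisson variables. Under the null, $\mathbb E\operatorname{sign}S_i\le0$, so $\mathbb EY_k\le0$. Hence $E=\prod_k(1+\lambda Y_k)$ is an e-value for every $\lambda\in[0,1/2]$.

Under $Q_\omega\in\mathcal H_{K,\gamma}$, the two Poisson means are $\nu_i(1\pm a_i)/2$, with $\nu_i\in[\nu/32,\nu/8]$. We have $\Pr(S_i=s)/\Pr(S_i=-s)=(\frac{1+a_i}{1-a_i})^s$. Therefore
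$$\mathbb E\operatorname{sign}S_i=\mathbb E\tanh(|S_i|\operatorname{artanh}a_i).$$
The moments satisfy
$$\mathbb ES_i^2=\nu_i+(\nu_ia_i)^2,\qquad\mathbb ES_i^4\le8\big((\nu_ia_i)^4+3\nu_i^2+\nu_i\big).$$
Since $S_i$ is an integer, the Paley–Zygmund inequality shows that $|S_i|\ge c\sqrt{1\vee\nu}$ with probability at least $c(1\wedge\nu)$. So $\mathbb E\operatorname{sign}S_i$ has the sign of $a_i$, and its magnitude is at least $c\gamma\sqrt{1\vee\nu}\,(1\wedge\nu)$. For a constant $c_2\in(0,1]$, it follows that
$$\mathbb EY_k\ge c_2\gamma^2\nu(1\wedge\nu),\qquad\mathbb EY_k^2\le(1\wedge\nu)^2.$$

Take $\lambda=c_2\gamma^2(1\vee\nu)/4$. By (3), if $C_1$ is large enough,
$$\mathbb E[1/E]\le\exp(-Kc_2^2\gamma^4\nu^2/8)\le\exp(-c_2^2C_1^2/8)\le1/64.$$
Reject when the Poisson size is at most $n$ and $E\ge8$. By Markov's inequality, the level is at most $1/8$ and the type II error is at most $1/8+1/8$. ∎

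### A.2 Proof of Lemma 3.2

All expectations are under $\mathbb Q$. Put $V=\sum_{s<T}h^2(R_s,P_s)$ and $H=h(\mathbb Q,\mathbb P)$, and let
$$U=\prod_{s<T}\sqrt{P_s(X_{s+1})/R_s(X_{s+1})}.$$
Each factor has conditional mean $1-h^2(R_s,P_s)$, so $\mathbb E[Ue^V]\le1$. Also $\mathbb EU=1-H^2$ and $\mathbb EU^2\le1$. Hence $\mathbb E[UW]\le H^2$ and $\mathbb E(1-U)^2\le2H^2$. It follows that
$$\mathbb EW\le\mathbb E[UW]+\tfrac12\mathbb E(1-U)^2+\tfrac12\mathbb EW^2\le2H^2+\tfrac12\mathbb EW.$$
Since $H^2\le\mathrm{TV}(\mathbb Q,\mathbb P)$, this proves the first inequality.

For the second, fix $\eta\in(0,1]$. Let $\mathbb Q'$ use the conditional law $R_s$ as long as $\sum_{r\le s}h^2(R_r,P_r)\le\eta$, and use $P_s$ afterwards. Then
$$\mathrm{TV}(\mathbb Q,\mathbb Q')\le\mathbb Q(V>\eta)\le\mathbb EW/\eta.$$
On every path, the product of the conditional Hellinger affinities of $\mathbb Q'$ and $\mathbb P$ is at least $1-\eta$. Backward induction gives $h^2(\mathbb Q',\mathbb P)\le\eta$. Thus $\mathrm{TV}(\mathbb Q,\mathbb P)\le\mathbb EW/\eta+\sqrt{2\eta}$. Take $\eta=(\mathbb EW)^{2/3}$, or let $\eta\downarrow0$ if $\mathbb EW=0$. ∎

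### A.3 Proof of Lemma 3.5

*First bound.* Let $R(x)=(1+\#\{s\le T:X_s=x\})/(T+N)$ on $[N]$, and take $\hat P=\tilde R$. Since $R/\tilde R\in\mathbf M$, Jensen's inequality gives
$$\Delta_Q(\tilde R)-\mathrm{KL}(Q\|R)=\mathbb E_Q\log\frac{\tilde QR}{Q\tilde R}\le\log\sum_x\tilde Q(x)\frac{R(x)}{\tilde R(x)}\le0.$$
Next, $\mathbb E[1/(1+\mathrm{Bin}(T,p))]\le1/((T+1)p)$. Therefore
$$\mathbb E\,\mathrm{KL}(Q\|R)\le\log\sum_xQ(x)^2\,\mathbb E\frac1{R(x)}\le\log\frac{T+N}{T+1}\le\frac NT.$$

*Second bound.* Partition $[N]$ into the interval where $\tilde Q\le\eta^2/N$ and, outside it, the intervals where $e^{-(i+1)\eta}<\tilde Q\le e^{-i\eta}$. There are at most $K=\lceil2+\eta^{-1}\log(N/\eta^2)\rceil$ intervals. Let $\bar P\in\mathcal M$ be obtained by averaging $\tilde Q$ on each of them.

The ratio $\tilde Q/\bar P$ is constant on each positive level set of $\tilde Q$. Since $Q$ and $\tilde Q$ give such sets equal mass,
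$$\Delta_Q(\bar P)=\mathrm{KL}(\tilde Q\|\bar P)\le\sum\frac{(\tilde Q-\bar P)^2}{\bar P}\le(e^\eta-1)^2+\eta^2\le4\eta^2.$$
Here the low interval contributes at most $(\eta^2/N)\sum\tilde Q/\bar P\le\eta^2$.

The law $\bar P$ is a mixture of at most $K$ uniform laws $U_m$. Round each $m$ up to $\lfloor e^{\lceil T\log m\rceil/T}\rfloor$. Round each weight up to a multiple of $1/T$, and renormalize. The resulting $G\in\mathcal M$ satisfies $G\ge e^{-(K+1)/T}\bar P$. It lies in a set $\mathcal S\subset\mathcal M$ that does not depend on $Q$, with
$$|\mathcal S|\le\big((T+1)(T\log N+2)\big)^K.$$

We finish with the progressive mixture (Yang and Barron, 1999). Let $\hat P_s\in\mathcal M$ be the predictive law after $s$ observations under the uniform prior on $\mathcal S$. Then
$$\prod_{s=0}^T\hat P_s(X_{s+1})\ge|\mathcal S|^{-1}\prod_{s=0}^TG(X_{s+1}).$$
Let $\hat P$ be the average of $\hat P_0,\dots,\hat P_T$. Taking logarithms and expectations, and using convexity of $\Delta_Q$, we obtain
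$$\mathbb E\Delta_Q(\hat P)\le4\eta^2+\frac{K+1}T+\frac{\log|\mathcal S|}{T+1}.$$
This gives the stated bound. ∎
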